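# The Price of Propagating Uncertainty via Wasserstein Barycenters

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can Wasserstein Q-Learning (WQL) gain from a well-chosen prior? A barycenter update never erases the shape of the prior, so its tails influence exploration forever. In this paper, we determine the best worst-case regret that WQL can reach by tuning its prior, its learning rate schedule, its estimator of the maximum and its exploration strategy. With $d$ state-action pairs, $T$ steps and a fixed discount factor $\gamma$, this regret is
$$\widetilde\Theta\big(d^{\frac1{2+\gamma}}\,T^{\frac{1+\gamma}{2+\gamma}}\big).$$
Thus, the discount factor enters the exponent, and average regret $\epsilon$ costs $\widetilde\Theta(d/\epsilon^{2+\gamma})$ steps. The lower bound covers every schedule based on visit counts. It covers all priors under optimistic exploration and, under posterior sampling, all priors satisfying a mild non-pessimism condition. The upper bound is attained by a point mass.

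## 1 Introduction

Efficient exploration in Reinforcement Learning (RL) requires an agent to know how reliable its value estimates are. Metelli, Likmeta and Restelli [1] proposed to attach a distribution, the *Q-posterior*, to each state-action pair, and to update it by a Wasserstein barycenter with the temporal difference target. The resulting algorithm, *Wasserstein Q-Learning* (WQL), has no exploration bonus. All its uncertainty comes from the prior.

The $\widetilde{\mathcal O}(\sqrt{dT})$ guarantee in [1], however, concerns a modified algorithm that injects a second, count-dependent distribution. The authors explain that sampling noise and inherited uncertainty should decay at different speeds. This leaves open whether the original algorithm could compensate through its design choices. The prior is a particularly rich choice, since every Q-posterior is an affine image of it. Under posterior sampling, a heavy tail might rescue underestimated actions, while a narrow bulk keeps exploration cheap.

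In this paper, we determine what these choices are worth. We first describe what the update retains from the prior (Section 3). We then prove that every admissible tuning suffers regret of order $T^{(1+\gamma)/(2+\gamma)}$, up to logarithms (Section 4.1). A Dirac prior with a two-phase schedule attains this rate in every finite MDP (Section 4.2). Hence, the spread and the shape of an admissible prior do not improve the worst-case exponent.

With a Dirac prior, WQL is greedy Q-learning with optimistic initial values, so we also obtain the optimal exponent of that classical method. Section 5 discusses earlier work. The proofs are in the Appendix.

## 2 Preliminaries

**Markov Decision Processes** We consider finite Markov Decision Processes (MDPs) with random rewards in $[0,1]$, discount factor $\gamma\in(0,1)$ and at most $d$ state-action pairs. Action sets may depend on the state. We denote the optimal value functions by $v^*$ and $q^*$, and we set
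$$H=\frac1{1-\gamma},\qquad \rho=\frac{1+\gamma}{2+\gamma}.$$

At step $t$, the agent plays $A_t$ in $S_t$ and observes a reward $R_t$ and a successor $S'_t$. The successor may be a terminal symbol $\bot$, with $v^*(\bot)=0$. In that case the episode ends and $S_{t+1}$ is drawn from an initial distribution. Otherwise, $S_{t+1}=S'_t$. An MDP without terminal transitions is *continuing*.

**Regret** We measure performance by
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[v^*(S_t)-q^*(S_t,A_t)\big].$$
Theorem 5.1 of [1] uses $\sum_t[v^*(S_t)-v_{\mathfrak A}(S_t)]$, where $v_{\mathfrak A}$ is the value of the running algorithm. Each of its terms is an expected discounted sum of present and future terms of $\mathrm{Reg}$. Its expectation therefore lies between $\mathbb E\,\mathrm{Reg}(T)$ and $H\,\mathbb E\,\mathrm{Reg}(T)+H^3$, so the two indices have the same exponent.

**Wasserstein Q-Learning** Every Q-posterior $\mathcal Q(s,a)$ starts from a common prior $\mathcal Q_0$ with finite second moment. The V-posterior $\mathcal V(s)$ is the $W_2$-barycenter of the $\mathcal Q(s,a)$ with weights $\bar\pi(a|s)$, and $\mathcal V(\bot)$ is the point mass at zero. If step $t$ is the $n$-th visit to $(S_t,A_t)$, then
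$$\mathcal Q_{t+1}(S_t,A_t)=\arg\min_{\mathcal Q}\Big\{(1-\alpha_n)W_2\big(\mathcal Q,\mathcal Q_t(S_t,A_t)\big)^2+\alpha_nW_2\big(\mathcal Q,R_t+\gamma\mathcal V_t(S'_t)\big)^2\Big\}.$$
The schedule $\alpha_n\in(0,1]$ is indexed by visit counts, as in both the analysis and the experiments of [1].

The rule $\bar\pi$ is the *estimator*. Three are proposed in [1]:

- ME selects the largest mean.
- OE selects the largest quantile of a fixed order.
- PE weights each action by its probability of being the best.

There are two *exploration strategies*. OX plays the action with the largest quantile of that fixed order. PX samples each Q-posterior independently and plays the largest sample. Ties may be broken by any non-anticipating rule.

## 3 What Does a Barycenter Remember?

### 3.1 The Shape of the Prior

The closed forms given in [1] for Gaussians and particles are instances of the following consequence of the quantile formula for barycenters [2].

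**Proposition 3.1.** *The Q-posterior $\mathcal Q_t(s,a)$ is the law of $\mu_t(s,a)+\sigma_t(s,a)\zeta$, where $\zeta\sim\mathcal Q_0$. Initially $\mu=0$ and $\sigma=1$. The $n$-th visit to a pair updates them as*
$$\mu\leftarrow(1-\alpha_n)\mu+\alpha_n\big(R_t+\gamma\mu_t(S'_t)\big),\qquad \sigma\leftarrow(1-\alpha_n)\sigma+\alpha_n\gamma\,\sigma_t(S'_t).\tag{1}$$
*Here $\mu_t(s)$ and $\sigma_t(s)$ are $\bar\pi$-averages, and both vanish at $\bot$. In particular, $\mu\in[0,H]$ and $\sigma\in[0,1]$.*

We call $\sigma$ the *scale*. Both exploration strategies play the action with the largest *index* $\mu+\sigma\zeta$, where each action receives a fresh draw $\zeta$ from a law $\nu$. Under PX, $\nu=\mathcal Q_0$. Under OX, $\nu$ is the point mass at the chosen quantile $U$ of the prior.

**Definition 3.1** (Admissible Configuration). *A* configuration *consists of a prior, a schedule, an arbitrary estimator, and either OX or PX. It is* admissible *if $\nu([1/2,\infty))\ge1/4$.*

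Values range over $[0,H]$, so this condition is mild. Under PX, it holds for the Gaussian and particle priors of [1] built on that interval, and for the standard Gaussian. It requires neither symmetry nor light tails.

Under OX, the condition excludes only configurations with linear regret. Indeed, suppose $U<1/2$ and take two terminal actions paying $1/2$ and $1$. The action played first is played forever. For a suitable labeling, it is the worse one with probability at least $1/2$.

### 3.2 Two Speeds of Forgetting

Define the weights of the prior and of the $i$-th target after $n$ visits:
$$p_n=\prod_{i=1}^n(1-\alpha_i),\qquad w_{n,i}=\alpha_i\prod_{j=i+1}^n(1-\alpha_j),\qquad p_n+\sum_{i=1}^nw_{n,i}=1.$$
By (1), a terminal action has scale $p_n$. A pair that feeds back into itself has scale $\prod_{i\le n}(1-(1-\gamma)\alpha_i)\ge p_n^{1-\gamma}$. One schedule must serve both.

The following heuristic explains the exponent. To resolve a gap $\epsilon$, a terminal action should retain width $\epsilon$ for about $\epsilon^{-2}$ visits. A looping action then retains width $\epsilon^{1-\gamma}$ for equally long, and it keeps being played even if it is worse by that amount. The agent thus loses either $\epsilon T$ or $\epsilon^{-(1+\gamma)}$. The two losses balance at $T^\rho$.

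## 4 Theoretical Analysis

Throughout, $c$, $C$ and $J_0$ denote positive absolute constants. The values of $c$ and $C$ may change between statements.

### 4.1 No Admissible Configuration Beats $T^\rho$

**Theorem 4.1.** *Let $d\ge3$ and $T\ge Cd$. For every admissible configuration, possibly depending on $\gamma$, $d$ and $T$, there is an MDP with at most $d$ state-action pairs on which*
$$\mathbb E\,\mathrm{Reg}(T)\ \ge\ \frac{c\,\gamma}{\log^3(T/d)}\;d^{\frac1{2+\gamma}}\,T^{\frac{1+\gamma}{2+\gamma}}.$$

The schedule need not be monotone or satisfy any summability condition. The proof distinguishes three cases, according to the tails of $\nu$:

1. If both tails are light, a noisy optimal action is abandoned.
2. If the upper tail is heavy, a suboptimal loop is entered too often.
3. If only the lower tail is heavy, an optimal loop is avoided too often.

These instances use terminal transitions. The next result removes them, provided that the schedule eventually forgets the prior.

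**Theorem 4.2.** *Fix an admissible configuration and an integer $J\ge J_0$. Set*
$$\Lambda=1+\mathbb E_{\zeta\sim\nu}|\zeta|,\qquad \eta=\frac{\gamma}{1024J^2\Lambda},\qquad D=\Big\lceil H\log\frac{2H}\eta\Big\rceil.$$
*Let $M$ be an integer such that $\prod_{n\le M/512}(1-(1-\gamma)\alpha_n)\le\eta/2$. Then there is a continuing MDP with at most $3M+D$ pairs on which, for $T=1024MJD$,*
$$\mathbb E\,\mathrm{Reg}(T)\ge c\,\gamma\,MJ^{\rho}/\log^2J.$$

Suppose that $\Lambda$ is polynomial in $J$ and that $\alpha_n\ge a/(b+n)$ for fixed $a,b>0$. Both the theoretical and the experimental schedules of [1] satisfy the latter condition. For fixed $\gamma$, we may then take $M\ge D$ polynomial in $J$, and the bound becomes $\widetilde\Omega(d^{1-\rho}T^\rho)$. Hence, for these configurations, a $\widetilde{\mathcal O}(\sqrt{dT})$ guarantee for unmodified WQL is false in the continuing model of [1] as well.

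### 4.2 A Point Mass Attains $T^\rho$

**Theorem 4.3.** *Let $T\ge d$, $\delta\in(0,1)$ and $L=\log(4dT/\delta)$. Set*
$$\alpha_n=\frac1{2\,(b+\min\{n,N\})},\qquad b=8L^2,\qquad N=\big\lceil(T/d)^{\frac2{2+\gamma}}\big\rceil.\tag{2}$$
*Run WQL with the point mass at $2H$ as prior, any of ME, OE and PE, and either OX or PX. In every MDP with at most $d$ pairs, continuing or not, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le C\,H^2L^2\;d^{\frac1{2+\gamma}}\,T^{\frac{1+\gamma}{2+\gamma}}.$$
*The same holds for OE with OX and any prior whose chosen quantile is $2H$.*

During the first $N$ visits, the weight of the prior decays like $n^{-1/2}$ and covers the sampling noise. Afterwards, the constant learning rate removes the remaining bias geometrically.

Theorems 4.1 and 4.3, the latter with $\delta=1/T$, answer our question.

**Corollary 4.1.** *For fixed $\gamma$, $d\ge3$ and $T\ge Cd$,*
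$$\inf_{\text{admissible configurations}}\ \sup_{\text{MDPs}}\ \mathbb E\,\mathrm{Reg}(T)=\widetilde\Theta\big(d^{\frac1{2+\gamma}}T^{\frac{1+\gamma}{2+\gamma}}\big).$$

The exponent increases from $1/2$ to $2/3$ as $\gamma$ goes from $0$ to $1$.

## 5 Related Works

The closest work is [1], whose remark on the two speeds of decay is our starting point. Barycenter updates were later extended to actor-critic methods [3]. We know of no earlier regret lower bound for WQL.

For optimistic initial values, Even-Dar and Mansour [4] proved that greedy Q-learning converges to a near-optimal policy when the initial values are large enough. Szita and Lőrincz [5] obtained polynomial guarantees by moving the optimism into a model. For the unmodified Q-learning update with smoothed $\epsilon$-greedy exploration, Singh et al. [6] recently proved regret close to $T^{9/10}$, through an analysis based on irreducible Markov chains. Theorem 4.3 gives an exponent below $2/3$ without any connectivity assumption, although it needs to know $T$ and their result does not. Square-root regret is available to algorithms outside our class, which use bonuses [7, 8] or randomized learning rates [9].

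Several ideas in our proofs have predecessors.

- Szepesvári [10] found that $1-\gamma$ appears in the convergence exponent of Q-learning with rate $1/n$. That effect disappears when the rate is rescaled. Here, exploration makes it unavoidable for all schedules.
- The abandonment of a noisy action is the *hot stove effect* of Denrell and March [11]. Related bandit lower bounds appear in [12].
- Our unrolling of the error follows Jin et al. [7]. Their summation argument needs $\sum_nw_{n,i}$ to be close to one, which fails for (2). We replace it with a higher-moment estimate modeled on the telescoping proof of Hardy's inequality [13].

## 6 Discussion and Conclusions

We showed that the best worst-case regret exponent of WQL is $(1+\gamma)/(2+\gamma)$, and that a point mass attains it. This does not rule out the practical benefits of wider priors observed in [1].

Our lower bound leaves out inadmissible priors under PX, quantile orders that vary over time, and learning rates that depend on more than the visit count. We did not optimize the dependence on $H$. Finally, Theorem 4.2 uses a growing state space, and the exponent for continuing MDPs of bounded size remains open.

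## Index of the Appendix

- Appendix A proves Proposition 3.1.
- Appendix B.1 proves the lower bounds, Theorems 4.1 and 4.2.
- Appendix B.2 proves the upper bound, Theorem 4.3.

## A Details on Wasserstein Barycenters

*Proof of Proposition 3.1.* On $\mathbb R$, the distance $W_2$ is the $L^2(0,1)$ distance between quantile functions. Hence, the quantile function of a barycenter is the weighted average of the quantile functions. If $F^{-1}$ is the quantile function of $\mathcal Q_0$ and $\sigma\ge0$, that of $\mu+\sigma\zeta$ is $\mu+\sigma F^{-1}$. This family is closed under averaging and under the maps $x\mapsto R_t+\gamma x$. Induction gives (1) and the stated ranges. ∎

## B Proofs and Derivations

We regard the successive outcomes of each state-action pair as an i.i.d. sequence drawn in advance. We do the same for the successive index draws at each state.

### B.1 Lower Bounds

#### B.1.1 Three Gadgets

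For an integer $J\ge J_0$, define
$$\ell=\lceil\log J\rceil,\qquad K=\Big\lfloor\frac{J^{2/(2+\gamma)}}{2^{17}\ell}\Big\rfloor,\qquad N=2^{16}K\ell,\qquad \epsilon=\frac1{96\sqrt N},$$
$$\gamma'=\gamma\Big(1-\frac4\ell\Big),\qquad \Delta=\frac{\gamma\,\epsilon^{1-\gamma'}}{12},\qquad \kappa=\frac\gamma J.$$
Since $2/(2+\gamma)\in(2/3,1)$, we can choose $J_0$ independently of $\gamma$ so that
$$\ell\ge4,\qquad K\ge64\ell,\qquad \tfrac14J^{2/(2+\gamma)}\le N\le\tfrac12J^{2/(2+\gamma)}\le\tfrac J2,\qquad \epsilon\ge\tfrac{30}J.$$
In particular, $2\kappa<\min\{\epsilon,\Delta\}$ and $\epsilon^{1-\gamma'}\ge e^{-4}\epsilon^{1-\gamma}$.

Each gadget starts in a *decision state* with two actions.

- In $\mathcal G_1$, both actions terminate. Action *safe* pays $1/6$. Action *risky* pays $1/6+\epsilon\pm1/6$, with a fair sign. The gap is $\epsilon$.
- In $\mathcal G_2$, action *quit* pays $\Delta$ and terminates. Action *enter* pays $0$ and leads to the *loop*. The loop is a state with one action, which pays $0$, terminates with probability $1/\ell$, and otherwise stays. The gap is $\Delta$.
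- $\mathcal G_3$ is $\mathcal G_2$ with the payments of *quit* and *enter* exchanged.

No successor has more than one action, so the estimator plays no role.

For Theorem 4.2 we need some robustness. In a *perturbed run*, the index of a decision action already played $n$ times may be changed by at most $\kappa(1-p_n)$. The change may depend on the past and on the current draws.

**Lemma B.1.** *For every admissible configuration, one of the three gadgets has the following property. In every perturbed run, with probability at least $1/64$, the gap times the number of plays of the worse action in the first $J$ episodes is at least $c\gamma J^\rho/\ell^2$.*

*Proof.* It suffices to obtain $J/2$ plays of the worse action in $\mathcal G_1$, or $K/(16\ell)$ plays in $\mathcal G_2$ or $\mathcal G_3$. Indeed,
$$\frac{\epsilon J}2\ge\frac{J^\rho}{192},\qquad \frac{\Delta K}{16\ell}\ge\frac{c\,\gamma N^{(1+\gamma)/2}}{\ell^2},\qquad N^{(1+\gamma)/2}\ge\frac{J^\rho}4.$$

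For $\zeta\sim\nu$, let
$$\phi^+=\Pr\big(p_K(\zeta-\tfrac16)\ge\epsilon\big),\qquad \phi^-_k=\Pr\big(p_k(\zeta-\tfrac16)\le-\epsilon\big).$$
Admissibility gives $\phi_k^-\le3/4$. It also gives $\phi^+\ge1/4$ whenever $p_K\ge3\epsilon$. Since $K/J<1/4$,
$$\phi^+\le K/J\quad\Longrightarrow\quad p_K<3\epsilon\le\tfrac12.\tag{3}$$

**Case 1: $\phi^+\le K/J$, and $\phi^-_k\le K/k$ for all $1\le k\le J$.** We use $\mathcal G_1$. Let $n$ and $k$ be the counts of *risky* and *safe*, and let $\zeta$ and $\zeta'$ be their draws. After subtracting $1/6$, their unperturbed indices are
$$p_n(\zeta-\tfrac16)+\epsilon(1-p_n)+Z_n\qquad\text{and}\qquad p_k(\zeta'-\tfrac16).$$
Here $Z_n=\sum_{i\le n}w_{n,i}\xi_i$, and the $\xi_i=\pm1/6$ are independent and symmetric.

For $K\le n<N$, Cauchy–Schwarz and (3) give
$$\mathbb EZ_n^2\ge\frac{(1-p_n)^2}{36n}\ge\frac1{144N}=(8\epsilon)^2.$$
Moreover, $\mathbb EZ_n^4\le3(\mathbb EZ_n^2)^2$. The Paley–Zygmund inequality yields $\Pr(Z_n^2\ge\frac14\mathbb EZ_n^2)\ge3/16$. By symmetry, $\Pr(Z_n\le-4\epsilon)\ge3/32$.

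Call a count $n\in[K,N)$ *low* if $Z_n\le-4\epsilon$. The number $B$ of low counts satisfies $B\le N$ and $\mathbb EB\ge N/16$. Hence,
$$\Pr(B\ge N/32)\ge1/32.$$

Call an episode low if it starts with a low count of *risky*. This property is determined by the past. Suppose that, in a low episode, $p_K(\zeta-\frac16)<\epsilon$ and $p_k(\zeta'-\frac16)>-\epsilon$. Then the shifted index of *risky* is below $-2\epsilon+\kappa$ and that of *safe* is above $-\epsilon-\kappa$, so *safe* is played. Therefore, conditionally on the past, a low episode plays

- *risky* with probability at most $\phi^++\phi_k^-$;
- *safe* with probability at least $(1-\phi^+)(1-\phi_k^-)\ge1/8$.

Action *safe* is played at most once from each count $k$. Thus, the expected number of low episodes with that count is at most $8$. Let $X$ be the number of low episodes, among the first $J$, in which *risky* is played. Then
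$$\mathbb EX\le J\phi^++8\sum_{k=0}^J\phi_k^-\le K+8\big(1+K(1+\ell)\big)\le25K\ell.$$
Markov's inequality gives $\Pr(X\ge N/32)\le800/2^{16}<1/64$. So $X<B$ with probability at least $1/64$. On this event, *risky* is never played from some low count. It is therefore played fewer than $N\le J/2$ times, and *safe* is played at least $J/2$ times.

**The scale of the loop.** In each remaining case, we will select an integer $k\in[K,J]$ with $p_k>0$. Let $I_i$ indicate that the $i$-th visit to the loop does not terminate. By (1), the loop has $\mu=0$, and its scale after $j$ visits is
$$\tau_j=\prod_{i\le j}(1-\alpha_i+\gamma\alpha_iI_i).$$
This sequence is nonincreasing. With $o_i=\alpha_i/(1-\alpha_i)$, the ratio $\tau_j/p_j=\prod_{i\le j}(1+\gamma I_io_i)$ is nondecreasing for $j\le k$.

Let $G$ be the event that
$$\tau_K\ge p_K^{1-\gamma'}\qquad\text{and}\qquad\sum_{i\le k}(1-I_i)\ge\frac k{2\ell}.$$
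We claim that $\Pr(G)\ge1/2$. By concavity,
$$\log(\tau_K/p_K)\ge\gamma\sum_{i\le K}I_i\log(1+o_i).$$
The sum $\sum_{i\le K}(1-I_i)\log(1+o_i)$ has mean $\log(1/p_K)/\ell$. By Markov's inequality, the first condition thus fails with probability at most $1/4$. For the second, Chebyshev's inequality gives, for any binomial variable $W$,
$$\Pr(W<\mathbb EW/2)\le4/\mathbb EW.\tag{4}$$
Since $k/\ell\ge64$, the claim follows.

The event $G$ is independent of the index draws. On $G$, as long as *enter* has count $n\le k/(2\ell)$, the loop has been visited at most $k$ times. Hence,
$$\sigma(\textit{enter})\ge p_n+\gamma(1-p_n)\tau_k\ge\gamma\tau_k.\tag{5}$$
Below, $\zeta$ and $\zeta'$ denote the draws of *enter* and *quit*.

**Case 2: $\phi^+>K/J$.** Then $p_K>0$. We use $\mathcal G_2$ and $k=K$. Put $\bar\zeta=1/6+\epsilon/p_K$, so that $\Pr(\zeta\ge\bar\zeta)=\phi^+$. On $G$,
$$\gamma\tau_K\bar\zeta\ge\gamma(p_K\bar\zeta)^{1-\gamma'}\bar\zeta^{\gamma'}\ge\gamma\epsilon^{1-\gamma'}/6=2\Delta.\tag{6}$$

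Call an episode *marked* if $\zeta\ge\max\{\bar\zeta,\zeta'\}$. By exchangeability, this has probability at least $\phi^+/2$. The number of marked episodes among $2K+1,\dots,J$ is therefore binomial with mean at least $K/4$. By (4) and independence, with probability at least $1/4$, the event $G$ holds and this number is at least $K/8$.

On this event, suppose that *enter* is played fewer than $K/(2\ell)$ times in the first $J$ episodes. In each of those marked episodes, *enter* then has count $n\le K/(2\ell)$ and *quit* has count $j\ge K$. Using (5), (6) and $\zeta\ge1/6\ge2\Delta$, we get
$$\mathrm{index}(\textit{enter})\ge p_n\zeta+(1-p_n)(2\Delta-\kappa)\ge p_K\zeta+(1-p_K)(2\Delta-\kappa),$$
$$\mathrm{index}(\textit{quit})\le p_j\zeta+(1-p_j)(\Delta+\kappa)\le p_K\zeta+(1-p_K)(\Delta+\kappa).$$
Since $p_K<1$ and $2\kappa<\Delta$, each of these episodes plays *enter*. This gives at least $K/8\ge K/(2\ell)$ plays, a contradiction. Thus, the worse action is played at least $K/(2\ell)$ times.

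**Case 3: $\phi^+\le K/J$, and $\phi_k^->K/k$ for some $1\le k\le J$.** Then $k>K$ and $p_k>0$. We use $\mathcal G_3$ and this $k$.

Now call an episode marked if $p_k(\zeta-\frac16)\le-\epsilon$ and $\zeta'\ge0$. This has probability at least $K/(4k)$. Among the first $\lfloor k/(2\ell)\rfloor+1$ episodes, the number of marked ones is binomial with mean at least $K/(8\ell)\ge8$. By (4) and independence, with probability at least $1/4$, the event $G$ holds and this number is at least $K/(16\ell)$.

On this event, (5) applies to all these episodes. By (3), a marked episode has $p_k\zeta\le-\epsilon+p_K/6\le-\epsilon/2$. Also,
$$\tau_k/p_k\ge\tau_K/p_K\ge p_K^{-\gamma'}\ge\epsilon^{-\gamma'}/3.$$
It follows that $\gamma\tau_k\zeta\le-2\Delta$. Since $\zeta<0$,
$$\mathrm{index}(\textit{enter})\le\Delta+\kappa+\gamma\tau_k\zeta\le\kappa-\Delta<-\kappa\le\mathrm{index}(\textit{quit}).$$
Each of these marked episodes plays the worse action. ∎

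#### B.1.2 Main Results

*Proof of Theorem 4.1.* Let $M=\lfloor d/3\rfloor$, and let $J$ be the largest integer with $1024MJ\lceil\log J\rceil\le T$. For $C$ large enough, $J\ge J_0$ and $J$ is of order $(T/d)/\log(T/d)$. Take $M$ disjoint copies of the gadget given by Lemma B.1, and start each episode in a uniformly chosen copy.

Fix a copy. It takes $MJ$ episodes on average to be selected $J$ times. Every episode has conditional expected length at most $1+\ell\le2\ell$. By Markov's inequality, the copy completes $J$ episodes by time $T$, except with probability $1/512$. Applying Lemma B.1 and summing over the copies,
$$\mathbb E\,\mathrm{Reg}(T)\ge M\Big(\frac1{64}-\frac1{512}\Big)\frac{c\gamma J^\rho}{\ell^2}.$$
Substituting the values of $M$ and $J$ gives the result. ∎

*Proof of Theorem 4.2.* Take $M$ copies of the gadget given by Lemma B.1. Redirect all terminal transitions to a shared corridor $z_1\to\dots\to z_D$, whose states have one action and zero reward. The successor of $z_D$ is the decision state of a uniformly chosen copy, and so is the initial state. We call each passage through a copy and the corridor an episode.

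Let $g_j=\prod_{n\le j}(1-(1-\gamma)\alpha_n)$. After $j$ traversals of the corridor,
$$\sigma(z_i)\le g_j+\gamma^{D-i+1},\qquad \mu(z_i)\le\gamma^{D-i+1}H.$$
This follows from (1) by induction on $j$. Indeed, the $j$-th update of $z_i$ reads $z_{i+1}$ after $j-1$ updates, and the successor of $z_D$ has $\sigma\le1$ and $\mu\le H$. Since $\gamma^DH\le\eta/2$, both parameters of $z_1$ lie in $[0,\eta]$ once $j\ge\lfloor M/512\rfloor$. Likewise, $v^*(z_1)\le\eta\le\kappa$, so the gap of the gadget shrinks by at most one half.

Fix a copy. By a union bound and Markov's inequality, each of the following events fails with probability at most $1/512$.

1. The copy is not selected in the first $\lfloor M/512\rfloor$ episodes.
2. The first $2J$ draws at its decision state satisfy $1+|\zeta|\le1024J\Lambda$.
3. It completes $J$ episodes by time $T$. Here we use that episodes have conditional expected length at most $1+\ell+D\le2D$.

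Compare the parameters $\mu$ and $\sigma$ in this copy with those of the terminating gadget, for the same counts and outcomes. Under event 1, induction on (1) shows that they differ by at most $\eta(1-p_n)$ at a pair with count $n$. Under event 2 as well, the indices differ by at most
$$\eta(1-p_n)(1+|\zeta|)\le\kappa(1-p_n).$$
Truncating these differences at $\pm\kappa(1-p_n)$ defines a perturbed run. On events 1 and 2, it agrees with the actual run through the first $J$ episodes of the copy.

By Lemma B.1, the copy therefore contributes regret at least $c\gamma J^\rho/(2\ell^2)$ with probability at least $1/64-3/512$. Summing over the copies concludes the proof. ∎

### B.2 Upper Bound

We now use the parameters in (2). Note that $L\ge1$ and $\log(1+N)\le L$.

In every configuration of Theorem 4.3, the index is $u=\mu+2H\sigma$, and both the estimator and the exploration strategy select its maximizers. By (1), $u$ follows greedy Q-learning with initial value $2H$, and it stays in $[0,2H]$.

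#### B.2.1 Learning Rate

**Lemma B.2.** *For every $n\ge0$,*
$$\sum_{i\le n}w_{n,i}^2\le\frac{p_n^2}{32L}+\frac1{2N},\qquad \sum_{i\le n}w_{n,i}\alpha_i\le\frac{p_n}{32L}+\frac1{2N}.$$

*Proof.* Since $(1-\frac1{2x})^2\ge\frac{x-1}x$, we have $p_i^2\ge b/(b+i)$ for $i\le N$. Thus,
$$\sum_{i\le N}\frac{\alpha_i^2}{p_i}\le\sum_{i\le N}\frac{\alpha_i^2}{p_i^2}\le\sum_{i\le N}\frac1{4b(b+i)}\le\frac L{4b}=\frac1{32L}.$$
As $w_{n,i}=\alpha_ip_n/p_i$, this bounds the terms with $i\le N$ in both sums. For $i>N$, use $w_{n,i}\le\alpha_i\le1/(2N)$ and $\sum_iw_{n,i}\le1$. ∎

#### B.2.2 Approximate Optimism

Define
$$e_t=u_t-q^*,\qquad \beta=H\sqrt{L/N},\qquad x_t=\max\{e_t(S_t,A_t)-2H\beta,\,0\}\le2H.$$
If $(s,a)$ was visited before step $t$ at times $t_1<\dots<t_n$, let
$$Y_t(s,a)=3Hp_n+\gamma\sum_{i\le n}w_{n,i}\,x_{t_i+1},\qquad y_t=Y_t(S_t,A_t).$$

**Lemma B.3.** *With probability at least $1-\delta$, for all $t\le T$, we have $e_t\ge-H\beta$ at every pair, and $x_t\le y_t$.*

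*Proof.* Let $h_t=\max_au_t(S'_t,a)-v^*(S'_t)$, with $h_t=0$ if $S'_t=\bot$. Unrolling the update gives
$$e_t(s,a)=p_n\big(2H-q^*(s,a)\big)+\sum_{i\le n}w_{n,i}\xi_i+\gamma\sum_{i\le n}w_{n,i}h_{t_i},\tag{7}$$
where $\xi_i=R_{t_i}+\gamma v^*(S'_{t_i})-q^*(s,a)$. For a fixed pair, the $\xi_i$ are i.i.d., centered and bounded by $H$.

Apply Hoeffding's inequality, a union bound over the pairs and $n\le T$, and Lemma B.2. With probability at least $1-\delta$,
$$\Big|\sum_{i\le n}w_{n,i}\xi_i\Big|\le H\sqrt{2L\sum_{i\le n}w_{n,i}^2}\le\frac{Hp_n}4+\beta.$$
We work on this event.

The first term of (7) is at least $Hp_n$. If the lower bound on $e$ holds before step $t$, then $h_{t_i}\ge-H\beta$, and so $e_t\ge-\beta-\gamma H\beta=-H\beta$. The first claim follows by induction.

The update at time $t_i$ changes $u$ by at most $2H\alpha_i$, and the next action is greedy. Hence,
$$h_{t_i}\le x_{t_i+1}+2H\beta+2H\alpha_i,$$
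which also holds for terminal transitions. Insert this in (7), and use Lemma B.2 and $H/N\le\beta$:
$$e_t(s,a)\le3Hp_n+2\beta+2\gamma H\beta+\gamma\sum_{i\le n}w_{n,i}x_{t_i+1}=Y_t(s,a)+2H\beta.$$
Since $y_t\ge0$, the second claim follows. ∎

#### B.2.3 Main Result

Let $c_n=2(b+\min\{n,N\})$ for $n\ge0$, so that $c_n=1/\alpha_n$ for $n\ge1$. If step $t$ is the $n$-th visit to its pair, that entry of $Y$ changes from $y_t$ to
$$y_t^+=(1-\alpha_n)y_t+\alpha_n\gamma x_{t+1}.\tag{8}$$

**Lemma B.4.** *Let $r=(2+1/L)H$. On the event of Lemma B.3,*
$$\sum_{t\le T}y_t^r\le34L^3d\,(3H)^r.$$

*Proof.* Write $\alpha=\alpha_n$. The coefficients in (8) sum to $g=1-(1-\gamma)\alpha$. By Jensen's inequality,
$$(y_t^+)^r\le g^{r-1}(1-\alpha)\,y_t^r+\alpha\gamma\,x_{t+1}^r.$$
Put $\lambda=1+(r-1)(1-\gamma)=2+\gamma+1/L\le4$. Then
$$g^{r-1}(1-\alpha)\le e^{-\lambda\alpha}\le1-\lambda\alpha+8\alpha^2.$$
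Multiply by $c_n$, and use $c_n\le c_{n-1}+2$ and $8\alpha\le4/b\le1/(2L)$. We obtain
$$c_n(y_t^+)^r-c_{n-1}y_t^r\le-\Big(\gamma+\frac1{2L}\Big)y_t^r+\gamma x_{t+1}^r.$$

Now sum over $t\le T$. The left side telescopes pair by pair, and its sum is at least $-2bd(3H)^r$. By Lemma B.3, $\sum_tx_{t+1}^r\le\sum_ty_t^r+(3H)^r$. Therefore,
$$\sum_{t\le T}y_t^r\le2L(2bd+1)(3H)^r\le34L^3d\,(3H)^r.\qquad∎$$

*Proof of Theorem 4.3.* We work on the event of Lemma B.3. From (8),
$$c_ny_t^+-c_{n-1}y_t=\big(2\cdot\mathbb 1\{n\le N\}-1\big)y_t+\gamma x_{t+1}.$$
Let $\mathcal E$ be the set of steps $t\le T$ that are among the first $N$ visits to their pair, so that $|\mathcal E|\le dN$. Summing as in Lemma B.4,
$$(1-\gamma)\sum_{t\le T}y_t\le3H(2bd+1)+2\sum_{t\in\mathcal E}y_t.$$
Hölder's inequality, Lemma B.4 and $r\ge2$ give
$$\sum_{t\in\mathcal E}y_t\le(dN)^{1-1/r}\,(34L^3d)^{1/r}\,3H\le18\,HL^{3/2}\,d\,N^{1-1/r}.$$
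Since $\frac1r\ge\frac{1-\gamma}2-\frac1{4L}$ and $\log N\le L$, we have $N^{1-1/r}\le e^{1/4}N^{(1+\gamma)/2}$. Thus,
$$\sum_{t\le T}y_t\le CH^2L^2\,d\,N^{(1+\gamma)/2}.$$

Finally, approximate optimism and greediness give $v^*(S_t)\le u_t(S_t,A_t)+H\beta$. Hence,
$$v^*(S_t)-q^*(S_t,A_t)\le e_t(S_t,A_t)+H\beta\le y_t+3H\beta.$$
Summing over $t$,
$$\mathrm{Reg}(T)\le CH^2L^2\,d\,N^{(1+\gamma)/2}+3H^2T\sqrt{L/N}.$$
With $N$ as in (2), both $dN^{(1+\gamma)/2}$ and $T/\sqrt N$ are at most $2d^{1-\rho}T^\rho$. ∎
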